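\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PS}{\mathcal{B}}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\sgn}{sgn}
\begin{document}

\title{When a real-valued polyspectrum forces reversibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\{X(t),t\in\Z\}$ be a linear time series whose spectrum is positive on a
fraction $p$ of the frequencies. Three results on its polyspectrum of order
$k\geq3$, assumed nonzero: 1) if $p>2/k$ and the polyspectrum is real-valued,
then the filter is symmetric or, for even $k$, skew-symmetric; in particular, a
real-valued bispectrum implies reversibility as soon as $p>2/3$; 2) the
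imaginary part of the polyspectrum bounds the squared distance from symmetry,
with a factor of the optimal order $(p-2/k)^{1-k}$; 3) at $p=2/k$ the first
statement fails, and all the exceptions are determined. Reversibility was
previously deduced from a real-valued bispectrum under the assumption $p=1$.
\end{abstract}

\section{Introduction}

The polyspectra of a reversible time series are real-valued, and the test of
Hinich and Rothman \cite{HR} checks this for the bispectrum. Igl\'oi and Terdik
\cite[Theorem 1]{IT} proved a converse: a linear time series with finite third
absolute moment, a.e.\ positive spectrum and real-valued nonzero bispectrum is
reversible. In this paper we find how much of the positivity is needed. It is
enough that the spectrum be positive on more than two thirds of the
frequencies, and the set where it vanishes may otherwise be arbitrary. For the
polyspectrum of order $k$ the corresponding fraction is $2/k$, see Theorem
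\ref{main}.

The conclusion is stable: an almost real polyspectrum forces an almost
symmetric filter, and we obtain the exact order in which this estimate
deteriorates near the threshold, see Theorem \ref{stable}. At the threshold
itself there are non-reversible series with real-valued polyspectrum. They come
from fractional delays of band-limited filters, see Theorem \ref{critical}.

Let us fix the notions. A stationary time series $\{X(t),t\in\Z\}$ is
\emph{reversible} if $\{X(-t),t\in\Z\}$ has the same law. It is \emph{linear} if
\[
X(t)=\sum_{j\in\Z}c(j)Z(t-j),\qquad 0<\sum_{j\in\Z}c(j)^2<\infty,
\]
where the $c(j)$ are real and the $Z(t)$ are i.i.d.\ with mean zero and variance
$\sigma^2\in(0,\infty)$. The representation is \emph{causal} if $c(j)=0$ for
$j<0$. We shall be concerned with the symmetry
\begin{equation}\label{sym}
c(j)=\varepsilon c(n-j)\quad\text{for all }j\in\Z,
\end{equation}
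where $n\in\Z$ and $\varepsilon=\pm1$. Under (\ref{sym}) we have
$X(-t)=\varepsilon\sum_jc(j)Z'(t-j)$ with $Z'(s)=Z(-s-n)$. Hence the reversed
series has the law of $\varepsilon X$, and $X$ is reversible if $\varepsilon=1$
or if $Z(0)$ is symmetrically distributed.

The link between reversibility and (\ref{sym}) is studied in
\cite{Weiss,HLP,Cheng}, where the whole law of the series is used. Recovering
the phase of a nonvanishing transfer function from polyspectra goes back to
\cite{LR}. The closest results we know that allow zeros concern the
determination of a function, up to translation, by its autocorrelations. Adler
and Konheim \cite{AK} show that the orders $1,\dots,3v$ together suffice if
every element of the group generated by the Fourier support is a sum of at most
$v$ elements of that support; see \cite{AB} for a recent refinement. For order
three this requires the support to be a group. Jaming and Kolountzakis \cite{JK}
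treat nonnegative integrable functions on $\R$, and allow gaps shorter than the
component of the Fourier support around the origin. Here a single order is used,
and the support is just a measurable set, which need not contain any interval.

The proofs rest on a Cauchy functional equation restricted to a subset of the
circle, see Lemma \ref{kphases}. We solve it with the sumset theorems of Kneser
and Pollard. Several standard devices are adapted along the way: Cheeger's
argument with approximation by step functions (cf.\ \cite{KLLOT}) in Lemma
\ref{poincare}, the passage from a Freiman homomorphism to its differences (cf.\
\cite{CG}) and the Fourier analysis of the linearity test \cite{BCHKS} in Lemma
\ref{freiman}, and Dyson's $e$-transform in Lemma \ref{exchange}.

Section \ref{poly} describes the polyspectra of a linear time series. Section
\ref{results} contains the results, and Section \ref{proofs} the proofs together
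with the lemmas they need.

\section{The polyspectra of a linear time series}\label{poly}

Frequencies are measured in cycles, so they belong to $\T=\R/\Z$. We write $|A|$
for the Lebesgue measure of $A\subset\T$, so that $|\T|=1$, and we put
$e(x)=\exp(2\pi ix)$ and $\chi_n(x)=e(nx)$. Following \cite{IT}, where $k=3$, we
do not require summable cumulants.

\begin{definition}
Let $X$ be stationary with finite absolute moment of order $k\geq3$. A function
$\PS_k\in L^1(\T^{k-1})$ is its polyspectrum of order $k$ if, for all
$t_1,\dots,t_{k-1}\in\Z$,
\[
\cum(X(0),X(t_1),\dots,X(t_{k-1}))
=\int_{\T^{k-1}}e(t_1x_1+\dots+t_{k-1}x_{k-1})\,\PS_k(x)\,dx .
\]
\end{definition}

By uniqueness of Fourier coefficients, $\PS_k$ is real-valued if and only if
these cumulants are unchanged when every $t_i$ changes sign. In particular, it
is real-valued if $X$ is reversible. In integrals over $\T^{k-1}$ we always put
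$x_k=-x_1-\dots-x_{k-1}$.

\begin{lemma}\label{formula}
Let $X$ be linear with finite absolute moment of order $k$, and let
$\varphi(x)=\sum_jc(j)e(-jx)$ be its transfer function. Then the cumulant
$\kappa_k$ of order $k$ of $Z(0)$ exists, and
\[
\PS_k(x_1,\dots,x_{k-1})=\kappa_k\,\varphi(x_1)\cdots\varphi(x_k).
\]
\end{lemma}

The spectrum of $X$ is $S=\sigma^2|\varphi|^2$. Let
\[
E=\{x\in\T:S(x)>0\},\qquad
u=\varphi/\overline{\varphi}\ \text{ on }E,\qquad u=0\ \text{ off }E .
\]
Then $E=-E$ and $u(-x)=\overline{u(x)}$, up to null sets. By Parseval's formula,
\begin{equation}\label{parseval}
\sum_j\bigl(c(j)-\varepsilon c(n-j)\bigr)^2
=\int_E|\varphi|^2\,|u-\varepsilon\chi_{-n}|^2 ,
\end{equation}
so (\ref{sym}) means that $u=\varepsilon\chi_{-n}$ a.e.\ on $E$. We measure the
failure of $\PS_k$ to be real-valued by
\[
J_k=\int_{\{\PS_k\neq0\}}\Bigl(\frac{\operatorname{Im}\PS_k}{|\PS_k|}\Bigr)^2 .
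\]
Up to the factor $\kappa_3^2/\sigma^6$, the number $J_3$ is the integrated square
of the imaginary part of the normalized bispectrum
$\PS_3/\sqrt{S(x_1)S(x_2)S(x_3)}$, taken as zero where the denominator vanishes.

\section{Sharp relations between reversibility, polyspectra and the zeros of
the spectrum}\label{results}

In this section $k\geq3$, and $X$ is a linear time series with finite absolute
moment of order $k$.

\begin{theorem}\label{main}
Suppose that $|E|>2/k$ and that $\PS_k$ is not a.e.\ zero. Then $\PS_k$ is
real-valued if and only if (\ref{sym}) holds for some $n\in\Z$ and
$\varepsilon=\pm1$ with $\varepsilon^k=1$. If $k$ is odd, or if $Z(0)$ is
symmetrically distributed, this is also equivalent to the reversibility of $X$.
\end{theorem}

Theorem 1 of \cite{IT} is the case $k=3$, $|E|=1$. For even $k$ the sign cannot
be avoided: if $\kappa_3\neq0$, then $Z(t)-Z(t-1)$ has real-valued polyspectra of
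even order but a nonreal bispectrum.

As in \cite{IT}, call $X$ reversible in order $k$ if its $k$-dimensional
distributions are invariant under time reversal.

\begin{corollary}\label{order}
If $k$ is odd, $\kappa_k\neq0$ and $|E|>2/k$, then reversibility in order $k$
implies reversibility.
\end{corollary}

\begin{corollary}\label{causal}
If the representation is causal and $\PS_k$ is real-valued but not a.e.\ zero,
then $X$ is a finite moving average satisfying (\ref{sym}).
\end{corollary}

Such moving averages exist, for example $Z(t)+Z(t-1)$ with $\kappa_k\ne0$. They
have to be excepted in Theorem 2 of \cite{IT}.

The next theorem is a quantitative form of Theorem \ref{main}.

\begin{theorem}\label{stable}
Suppose that $\kappa_k\neq0$ and $|E|=2/k+\delta$ with $\delta>0$. Then there are
$n\in\Z$ and $\varepsilon=\pm1$ with $\varepsilon^k=1$ such that
\begin{equation}\label{stab}
\int_E|u-\varepsilon\chi_{-n}|^2\leq K_k\,\delta^{1-k}J_k ,
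\end{equation}
where $K_k$ depends only on $k$. For no $k$ can the factor $\delta^{1-k}$ be
replaced by one of smaller order as $\delta\to0$.
\end{theorem}

Suppose, for instance, that $k$ is odd and $S$ is bounded. The series $Y$ with
noise $Z$ and coefficients $(c(j)+c(n-j))/2$ is reversible, and by
(\ref{parseval}) and (\ref{stab}),
\[
\mathbb{E}\bigl(X(t)-Y(t)\bigr)^2\leq K_k\|S\|_\infty\,\delta^{1-k}J_k .
\]

The last theorem describes what happens at the threshold. Let $\langle y\rangle$
be the representative of $y\in\T$ in $[-1/2,1/2)$.

\begin{theorem}\label{critical}
Suppose that $\kappa_k\neq0$ and $|E|=2/k$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\PS_k$ is real-valued, but (\ref{sym}) fails for all $n$ and
$\varepsilon=\pm1$.
\item[(b)] There are integers $m\geq1$ and $n$, and numbers
$\theta\in\{0,1/2\}$, $\varepsilon=\pm1$, $\tau\in\R\setminus\Z$, with
$k\theta\in\Z$ and $\varepsilon^k=1$, such that, up to null sets,
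\[
E=\{x:|\langle mx-\theta\rangle|<1/k\},\qquad
u(x)=\varepsilon\,e\bigl(nx+\tau\langle mx-\theta\rangle\bigr)\ \text{ on }E .
\]
\end{enumerate}
If these hold, and $\kappa_l$ exists and is nonzero for some $l>k$, then $X$ is
not reversible.
\end{theorem}

The simplest example is a low-pass filter delayed by a quarter of a time step:
\begin{equation}\label{example}
\varphi(x)=e(-x/4)\,1_{(-a,a)}(x),\qquad
c(j)=\frac{\sin\bigl(2\pi a(j-1/4)\bigr)}{\pi(j-1/4)} .
\end{equation}
Let $Z(0)$ be centred exponential, so that $\kappa_l\neq0$ for all $l\geq2$, and
let $0<a\leq1/k$. If $k$ points of $(-a,a)$ have sum zero in $\T$, then they have
sum zero in $\R$. Thus $\PS_k$ is real-valued and nonzero. (For $k=3$ this is the
absence of the aliased part of the bispectrum, cf.\ \cite{HW}.) But
$u(x)=e(-x/2)$ is not $\pm\chi_{-n}$ on $(-a,a)$, so by Theorem \ref{main} the
polyspectra of order $l>1/a$ are not real-valued. Hence non-reversible examples
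exist for every value of $|E|$ in $(0,2/k]$.

\section{Auxiliary lemmas and proofs}\label{proofs}

\begin{proof}[Proof of Lemma \ref{formula}]
Choose $j$ with $c(j)\neq0$. Since $c(j)Z(-j)=\mathbb{E}(X(0)\mid Z(-j))$, the
noise has a finite absolute moment of order $k$. For a finite filter, both the
cumulant and the corresponding Fourier coefficient of the proposed $\PS_k$ equal
$\kappa_k\sum_jc(j)c(j+t_1)\cdots c(j+t_{k-1})$. In general, truncate the filter.
The truncated series converge in $L^k$ by the Marcinkiewicz--Zygmund inequality,
so their cumulants converge. Their polyspectra converge in $L^1$, because
$\int_{\T^{k-1}}\prod_i|\psi_i(x_i)|\leq\prod_i\|\psi_i\|_2$ by the
Cauchy--Schwarz inequality.
\end{proof}

All sets and functions below are Borel measurable. The letter $K$ denotes
constants which may change from line to line and depend only on the indicated
parameters. We put $\sgn w=w/|w|$, $\sgn0=1$, and
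\[
A(d)=A\cap(A-d),\qquad N(A,B,C)=\int_A\int_B1_C(-a-b)\,db\,da .
\]
The function $d\mapsto|A(d)|$ is continuous, has mean $|A|^2$, and is at least
$2|A|-1$. A \emph{Bohr set} of frequency $m\geq1$ is a set which agrees a.e.\ with
$\{x:mx\in I\}$ for an arc $I$. If it has measure $\mu$, the $m$th Fourier
coefficient of its indicator has modulus $\sin(\pi\mu)/\pi$. So if Bohr sets
converge in measure to a set of measure in $(0,1)$, their frequencies are bounded,
by the Riemann--Lebesgue lemma. Passing to a subsequence, we see that the limit
is a Bohr set.

We quote two results. The first is the continuous form of Pollard's inequality
\cite[Theorem 1.1]{Tao}. The second is Kneser's description of the case of
equality \cite[Satz 2]{Kneser}. In the form below it follows from
\cite[Theorem 1.5]{Tao} by the limiting argument just given.

\begin{lemma}\label{quoted}
Let $A,B\subset\T$ have positive measure, and let $r=1_A*1_B$.
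\begin{enumerate}
\item[(i)] If $0<t\leq\min(|A|,|B|)$, then
$\int_\T\min(r,t)\geq t\min(|A|+|B|-t,1)$. In particular,
$|\{r>0\}|\geq\min(|A|+|B|,1)$.
\item[(ii)] If $|\{r>0\}|=|A|+|B|<1$, then $A$ and $B$ are Bohr sets of the same
frequency.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{count}
Let $A,B,r,t$ be as in Lemma \ref{quoted}(i).
\begin{enumerate}
\item[(a)] If $W\geq0$ is bounded and $0\leq\mu\leq\min(|A|+|B|-t,1)$, then some
set $U$ of measure $\mu$ satisfies $t\int_UW\leq\int_\T Wr$.
\item[(b)] $N(A,B,C)\geq t\min(|C|,\,|A|+|B|+|C|-1-t)$ for every $C$.
\item[(c)] If $|C|>0$ and $N(A,B,C)=0$, then $|A|+|B|+|C|\leq1$. In the case of
equality, $C$ is a Bohr set.
\item[(d)] If $|E|\geq2/k$, then $R_k:=\int_{\T^{k-1}}\prod_i1_E(x_i)\geq k^{1-k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $p=\min(r/t,1)$ has integral at least $\mu$. Choose $q\geq0$ and
$U$ of measure $\mu$ with $W\leq q$ on $U$ and $W\geq q$ off $U$. Then
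$(W-q)(p-1_U)\geq0$, whence $\int_UW\leq\int Wp\leq t^{-1}\int Wr$.

(b) Apply (a) with $W=1_{-C}$ and the largest admissible $\mu$.

(c) The set $\{r>0\}$ is a.e.\ disjoint from $-C$, so the inequality follows from
Lemma \ref{quoted}(i). In the case of equality, $\{r>0\}$ is a Bohr set by Lemma
\ref{quoted}(ii), and $-C$ is a.e.\ its complement.

(d) We have $R_k=1_E^{*k}(0)$. Start with $U_1\subset E$ of measure $1/k$. For
$j=1,\dots,k-2$, part (a) with $t=1/k$ gives $U_{j+1}$ of measure $(j+1)/k$ such that
\[
1_{U_j}*1_E^{*(k-j)}(0)\geq k^{-1}\,1_{U_{j+1}}*1_E^{*(k-j-1)}(0).
\]
Finally, $1_{U_{k-1}}*1_E(0)\geq|U_{k-1}|+|E|-1\geq1/k$.
\end{proof}

The next lemma is a Poincar\'e inequality for the bipartite graph which joins
$a\in A$ to $b\in B$ when $-a-b\in C$.

\begin{lemma}\label{poincare}
Let $\rho,\delta\in(0,1]$, $|A|+|C|\geq1+\rho$ and $|A|+|B|+2|C|\geq2+2\delta$.
Let $F$ and $G$ be functions of modulus one on $A$ and $B$, respectively, and put
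\[
H=\int_A\int_B|F(a)-G(b)|^2\,1_C(-a-b)\,db\,da,\qquad z=\sgn\int_BG .
\]
Then $\int_B|G-z|^2\leq K(\rho)\,\delta^{-2}H$.
\end{lemma}

\begin{proof}
We may assume $|B|>0$. Since $\min(\delta,\rho)\geq\rho\delta$, we may also assume
$\delta\leq\rho$. Note that $|A|,|C|\geq\rho$. First we show that for all
partitions $A=A_1\cup A_2$ and $B=B_1\cup B_2$,
\begin{equation}\label{cut}
N(A_1,B_2,C)+N(A_2,B_1,C)\geq\delta^2\nu/4,\qquad\nu=\min(|B_1|,|B_2|).
\end{equation}
Let $\nu>0$. The numbers $|A_1|+|B_2|+|C|-1$ and $|A_2|+|B_1|+|C|-1$ have sum at
least $2\delta$. By symmetry, suppose that the first is at least $\delta$. If
$|A_1|\geq\delta/2$, Lemma \ref{count}(b) with $t=\delta\nu/2$ gives
$N(A_1,B_2,C)\geq\delta^2\nu/4$. Otherwise $|A_2|+|C|-1\geq\delta/2$, and then
$N(A_2,B_1,C)\geq\delta|B_1|/2$. This proves (\ref{cut}).

Now let $F$ and $G$ be bounded and real, with $H$ defined as above. Taking
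quantiles of $F$, we find $q_1<\dots<q_M$, with $M\leq2/\rho$, such that the
$F$-preimage of each component of $\R\setminus\{q_1,\dots,q_M\}$ has measure at
most $\rho/2$. Let $G'(b)$ be the $q_i$ nearest to $G(b)$, the smaller one in case
of a tie. For each $b$ the set $\{a\in A:-a-b\in C\}$ has measure at least $\rho$,
while $\{a:|F(a)-G(b)|<|G'(b)-G(b)|\}$ has measure at most $\rho/2$. Therefore
\begin{equation}\label{round}
\int_B|G-G'|^2\leq2H/\rho ,
\end{equation}
and the quantity $H'$ formed from $F$ and $G'$ is at most $(2+4/\rho)H$.

For $i<M$, apply (\ref{cut}) to $A_1=\{F\leq(q_i+q_{i+1})/2\}$ and
$B_1=\{G'\leq q_i\}$. On $A_1\times B_2$ and on $A_2\times B_1$ we have
$|F(a)-G'(b)|\geq(q_{i+1}-q_i)/2$, so
\[
(q_{i+1}-q_i)^2\min(|B_1|,|B_2|)\leq16\,\delta^{-2}H' .
\]
Thus each term of the sum in $G'=q_1+\sum_{i<M}(q_{i+1}-q_i)1_{\{G'>q_i\}}$ lies
within $4\delta^{-1}\sqrt{H'}$ of a constant in $L^2(B)$. Together with
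(\ref{round}) this gives $\int_B|G-w|^2\leq K(\rho)\delta^{-2}H$, where $w$ is the
mean of $G$ over $B$.

The same bound holds for complex functions, by taking real and imaginary parts.
If $|G|=1$, then
\[
\int_B|G-z|^2=2|B|(1-|w|)\leq2|B|(1-|w|^2)=2\int_B|G-w|^2 .\qedhere
\]
\end{proof}

Call $f:\T\to\mathbb{C}$ a \emph{phase} if $|f|$ takes only the values $0$ and
$1$. Its \emph{support} is $\{f\neq0\}$. For phases we define
\[
\Delta(f)=\min_{n\in\Z,\ |z|=1}\int_{\{f\neq0\}}|f-z\chi_n|^2,\qquad
\eta(f_1,\dots,f_k)=\int_{\T^{k-1}}\Bigl|\prod_if_i(x_i)-\prod_i|f_i(x_i)|\Bigr|^2 .
\]
The minimum is attained, since the Fourier coefficients of $f$ tend to zero. The
\emph{defect} $\eta$ is symmetric in its arguments. Neither quantity increases
when a phase is restricted to a smaller support.

\begin{lemma}\label{freiman}
Let $g$ be a phase whose support $B$ has measure $\beta>1/2$. Put
$D(d)=\sgn\int g(b+d)\overline{g(b)}\,db$, and suppose that
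\[
\int_{B(d)}|g(b+d)-D(d)g(b)|^2\,db\leq\xi\qquad\text{for every }d\in\T .
\]
If $\xi=0$, then $\Delta(g)=0$. If $\beta\geq16/25$, then $\Delta(g)\leq K\xi$
with an absolute constant $K$.
\end{lemma}

\begin{proof}
Take $\lambda=\beta-1/2$ for the first assertion and $\lambda=1/25$ for the
second. Consider the compact set $V=\{s:|B(s)|+\beta-1\geq\lambda\}$. In the first
case it is a neighbourhood of $0$. In the second, $|B(s)|<2/5$ off $V$, so
$|V|\geq\beta^2-2/5>1/105$. Choose an integer $L$ with $L|V|\geq1$, taking $L=105$
in the second case. By Lemma \ref{quoted}(i) the $L$-fold sumset of $V$ has full
measure. Being compact, it is $\T$.

Let $s\in V$ and $d\in\T$. The set of $b$ with $b,\,b+s,\,b+s+d\in B$ has measure
at least $\lambda$, and on it
\begin{align*}
|D(d+s)-D(d)D(s)|\leq{}&|g(b+s+d)-D(d+s)g(b)|\\
&+|g(b+s+d)-D(d)g(b+s)|+|g(b+s)-D(s)g(b)| .
\end{align*}
Taking $L^2$ norms bounds the left side by $3\sqrt{\xi/\lambda}$. Write an
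arbitrary $s\in\T$ as a sum of $L$ elements of $V$, and iterate this bound,
starting once from $d$ and once from $0$. As $D(0)=1$, we get
\begin{equation}\label{hom}
|D(d+s)-D(d)D(s)|\leq\omega:=6L\sqrt{\xi/\lambda}\qquad\text{for all }d,s\in\T .
\end{equation}
We may assume $\omega\leq1/2$, since $\Delta(g)\leq4$ in any case. Then
\[
\Bigl|\sum_n|\widehat D(n)|^2\widehat D(n)\Bigr|
=\Bigl|\iint D(d)D(s)\overline{D(d+s)}\,dd\,ds\Bigr|\geq\frac12 ,
\]
so $|\widehat D(n)|\geq1/2$ for some $n$. The $n$th Fourier coefficient of
$d\mapsto D(d+s)-D(d)D(s)$ is $(\chi_n(s)-D(s))\widehat D(n)$. Hence (\ref{hom})
gives $|D-\chi_n|\leq2\omega$ everywhere. For $v=g\overline{\chi_n}$ it follows that
\[
\int_B\int_B|v(x)-v(y)|^2\,dx\,dy\leq2\xi+8\omega^2 .
\]
Fixing a suitable $y\in B$, we obtain $\Delta(g)\leq(2\xi+8\omega^2)/\beta$.
\end{proof}

We can now treat the equation $f(x_1)g(x_2)h(x_3)=1$.

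\begin{lemma}\label{three}
Let $f,g,h$ be phases whose supports $A,B,C$ have measures $\alpha,\beta,\gamma$,
and let $\eta=\eta(f,g,h)$.
\begin{enumerate}
\item[(a)] If $\beta\geq16/25$, $2\alpha+\gamma\geq2+\rho$ and
$\alpha+\beta+\gamma\geq2+\delta$, where $\rho,\delta>0$, then
$\Delta(g)+\Delta(h)\leq K(\rho)\,\delta^{-2}\eta$.
\item[(b)] If $\eta=0$, $\alpha\geq\beta>1/2$, $\gamma>0$ and
$\alpha+\beta+\gamma=2$, then $C$ is a Bohr set or $\Delta(g)=\Delta(h)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $d\in\T$. Put $F(a)=f(a+d)\overline{f(a)}$ on $A(d)$ and
$G(b)=g(b+d)\overline{g(b)}$ on $B(d)$. If $y=-a-b-d\in C$, then
\[
|F(a)-G(b)|\leq|f(a+d)g(b)h(y)-1|+|f(a)g(b+d)h(y)-1| .
\]
So the quantity $H$ of Lemma \ref{poincare}, formed with the sets
$A(d),B(d),C+d$, is at most $4\eta$. Moreover,
\begin{equation}\label{sizes}
|A(d)|+\gamma\geq2\alpha+\gamma-1,\qquad
|A(d)|+|B(d)|+2\gamma\geq2(\alpha+\beta+\gamma)-2 .
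\end{equation}
In case (a), Lemma \ref{poincare} now verifies the hypothesis of Lemma
\ref{freiman} with $\xi=K(\rho)\delta^{-2}\eta$. This bounds $\Delta(g)$.

In case (b), suppose that for some $d$ the function $G$ is not a.e.\ constant.
Choose $\Omega\subset\mathbb{C}$ such that $B_1=G^{-1}(\Omega)$ and
$B_2=B(d)\setminus B_1$ have positive measure. Put $A_1=F^{-1}(\Omega)$ and
$A_2=A(d)\setminus A_1$. As $H=0$, we have
\[
N(A_1,B_2,C+d)=N(A_2,B_1,C+d)=0 .
\]
If $A_1$ were null, then $|A_2|=|A(d)|>0$ and $|A_2|+|B_1|+\gamma>1$ by
(\ref{sizes}), contrary to Lemma \ref{count}(c). Thus $|A_1|>0$, and likewise
$|A_2|>0$. By Lemma \ref{count}(c), both $|A_1|+|B_2|+\gamma$ and
$|A_2|+|B_1|+\gamma$ are at most $1$. By (\ref{sizes}), their sum is at least $2$.
Hence both equal $1$, and $C$ is a Bohr set. If $C$ is not a Bohr set, then $G$ is
a.e.\ constant for every $d$, and Lemma \ref{freiman} gives $\Delta(g)=0$.

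It remains to pass from $g$ to $h$. Let $z\chi_n$ attain $\Delta(g)$. Put
$F'=zf\overline{\chi_n}$ on $A$ and $G'=\overline h\chi_n$ on $C$. If $a\in A$,
$y\in C$ and $b=-a-y\in B$, then
\[
|F'(a)-G'(y)|\leq|f(a)g(b)h(y)-1|+|g(b)-z\chi_n(b)| .
\]
Apply Lemma \ref{poincare} to $F',G'$ and the sets $A,C,B$, in this order. Its
quantity $H$ is at most $2\eta+2\Delta(g)$. We have $\alpha+\gamma+2\beta\geq5/2$
and $\alpha+\beta>1$. In case (a) even $\alpha+\beta\geq9/8$, because
$\alpha\geq1/2$. So $G'$ is close to a constant, and we obtain
$\Delta(h)\leq K(\eta+\Delta(g))$ in case (a) and $\Delta(h)=0$ in case (b).
\end{proof}

Two operations reduce the equation with $k$ factors to Lemma \ref{three}. The
first merges two phases into one.

\begin{lemma}\label{merge}
Let $k\geq4$, let $\eta=\eta(f_1,\dots,f_k)$, and let $f_1,f_2$ have supports
$A,B$ of positive measure. If $0<t\leq\min(|A|,|B|)$ and
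$0\leq\mu\leq\min(|A|+|B|-t,1)$, there is a phase $f$ with support of measure
$\mu$ such that $\eta(f,f_3,\dots,f_k)\leq2\eta/t$. If $\eta=0$, any
$\mu\leq\min(|A|+|B|,1)$ can be obtained with defect zero.
\end{lemma}

\begin{proof}
Put $r=1_A*1_B$, $v=f_1*f_2$ and $\zeta=\sgn v$. Since $|v|\leq r$, for $|w|=1$
and $s\in\T$ we have
\begin{align*}
\int_{A\cap(s-B)}|f_1(a)f_2(s-a)w-1|^2\,da
&=2r(s)-2|v(s)|\operatorname{Re}(\zeta(s)w)\\
&\geq r(s)\bigl(1-\operatorname{Re}(\zeta(s)w)\bigr)
=\tfrac12r(s)|\zeta(s)w-1|^2 .
\end{align*}
Take $w=f_3(x_3)\cdots f_k(x_k)$ and integrate. This gives $\int rW\leq2\eta$, where
\[
W(s)=\int_{x_3+\dots+x_k=-s}
\Bigl|\zeta(s)\prod_{i\geq3}f_i(x_i)-\prod_{i\geq3}|f_i(x_i)|\Bigr|^2
dx_3\cdots dx_{k-1}.
\]
Now $\eta(\zeta1_U,f_3,\dots,f_k)=\int_UW$ for every set $U$. Choose $U$ by Lemma
\ref{count}(a). If $\eta=0$, choose $U\subset\{r>0\}$, using Lemma \ref{quoted}(i).
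\end{proof}

The second operation moves measure from one support to another.

\begin{lemma}\label{exchange}
Let $f,g,h$ be phases with supports $A,B,C$ and defect $\eta$. Let $s\in\T$ and
$B'=B\cap(A-s)$, and suppose that $|B'|+|C|\geq1+\rho$ with $\rho>0$. Then for
some $z$ of modulus one,
\begin{equation}\label{shift}
\int_{B'}|f(b+s)-zg(b)|^2\,db\leq K(\rho)\eta .
\end{equation}
Moreover, $f$ extends to a phase $f'$ with support $A\cup(B+s)$, of measure
$|A|+|B|-|B'|$, such that $\eta(f',g1_{B'},h)\leq K(\rho)\eta$.
\end{lemma}

\begin{proof}
Put $G(b)=f(b+s)\overline{g(b)}$ on $B'$. If $b,b'\in B'$ and $y=-b-b'-s\in C$, then
\[
|G(b)-G(b')|\leq|f(b+s)g(b')h(y)-1|+|f(b'+s)g(b)h(y)-1| .
\]
Lemma \ref{poincare}, with the sets $B',B',C+s$ and $\delta=\rho$, gives
(\ref{shift}). For $b\in B\setminus B'$ define $f'(b+s)=zg(b)$. For such $b$, and
for $b'\in B'$ with $y=-b-b'-s\in C$,
\[
|f'(b+s)g(b')h(y)-1|\leq|zg(b')-f(b'+s)|+|f(b'+s)g(b)h(y)-1| .
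\]
Square, integrate and use (\ref{shift}). The remaining part of the new defect,
where the argument of $f'$ lies in $A$, is at most $\eta$.
\end{proof}

The function $s\mapsto|B\cap(A-s)|$ is continuous and has mean $|A||B|$. So there
is always an $s$ with $|B'|=|A||B|$.

\begin{lemma}\label{kphases}
Let $k\geq3$, and let $u$ be any phase whose support $E$ has measure $2/k+\delta$,
where $\delta>0$. Let $\eta_k=\eta(u,\dots,u)$, with $k$ arguments. Then
$\Delta(u)\leq K(k)\,\delta^{1-k}\eta_k$.
\end{lemma}

\begin{proof}
Divide the $k$ copies of $u$ into three groups, of sizes $k_1=\lfloor k/2\rfloor$,
$k_2=\lfloor(k-1)/2\rfloor$ and $1$. In each of the first two groups, restrict one
copy to a set of measure $2/k$, and merge the other copies with it one at a time.
We use Lemma \ref{merge} with $t=\delta/k$, and increase the measure of the
support by exactly $2/k$ at each step. After these $k-3$ steps we have phases
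$f,g$ with supports $A,B$ such that
\begin{equation}\label{reduced}
|A|=2k_1/k,\qquad|B|=2k_2/k,\qquad\eta(f,g,u)\leq(2k/\delta)^{k-3}\eta_k .
\end{equation}
In particular $|A|+|B|+|E|=2+\delta$.

If $k$ is odd, apply Lemma \ref{exchange} to $(f,g,u)$ with $|B'|=(1-1/k)^2$. This
is permitted because $|B'|+|E|\geq1+k^{-2}$. If $k=4$, then $|A|=1$ and
$|B|=1/2$, and we apply it to $(u,g,f)$ with $|B'|=|E|/2\geq1/4$. In both cases
the sum of the three measures is unchanged, and the defect is multiplied by at
most $K(k)$. For even $k\geq6$ no exchange is needed. Order the resulting phases
so that their supports have the following measures.
\[
\begin{array}{l|ccc|l}
&\alpha&\beta&\gamma&\\\hline
k=3&8/9&|E|&4/9&\text{the second phase is }u\\
k=4&1&(1+|E|)/2&|E|/2&\text{the second phase extends }u\\
k\geq5\text{ odd}&1-k^{-2}&(1-1/k)^2&|E|&\text{the third phase is }u\\
k\geq6\text{ even}&1&1-2/k&|E|&\text{the third phase is }u
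\end{array}
\]
In every row $\beta\geq16/25$, $2\alpha+\gamma\geq2+k^{-2}$ and
$\alpha+\beta+\gamma=2+\delta$. Lemma \ref{three}(a) and (\ref{reduced}) give
$\Delta(u)\leq K(k)\,\delta^{-2}\delta^{3-k}\eta_k$.
\end{proof}

From now on $u$ and $E$ are those of Section \ref{poly}. If $\kappa_k\neq0$, Lemma
\ref{formula} shows that $\prod_iu(x_i)=\PS_k/\overline{\PS_k}$ when all
$x_i\in E$, and that $\PS_k=0$ otherwise. Hence
\begin{equation}\label{etaJ}
\eta_k=4J_k .
\end{equation}

\begin{proof}[Proof of Theorem \ref{stable}]
Write $\Delta=\Delta(u)$, and let $z\chi_{-n}$ attain it. Since
$u(-x)=\overline{u(x)}$, the function $\overline z\chi_{-n}$ attains it too. Thus
$|E|\,|z-\overline z|^2\leq4\Delta$. The number $\varepsilon=\pm1$ nearest to $z$
satisfies $|z-\varepsilon|\leq|z-\overline z|$, and so
\begin{equation}\label{sign}
\int_E|u-\varepsilon\chi_{-n}|^2\leq10\Delta .
\end{equation}
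If $\varepsilon^k=1$, then (\ref{stab}) follows from Lemma \ref{kphases} and
(\ref{etaJ}). Suppose that $\varepsilon^k=-1$. Whenever $x_1,\dots,x_k\in E$ have
sum zero,
\[
2=\Bigl|\prod_i\varepsilon\chi_{-n}(x_i)-1\Bigr|
\leq\Bigl|\prod_iu(x_i)-1\Bigr|+\sum_i|u(x_i)-\varepsilon\chi_{-n}(x_i)| .
\]
Taking $L^2$ norms gives $2\sqrt{R_k}\leq\sqrt{\eta_k}+k\sqrt{10\Delta}$. By Lemmas
\ref{count}(d) and \ref{kphases}, $\delta^{1-k}J_k$ is then bounded below by a
positive number depending only on $k$. The left side of (\ref{stab}) is at most
$4$, so (\ref{stab}) holds with $\varepsilon=1$ once $K_k$ is large enough.

For optimality, take (\ref{example}) with $a=1/k+\delta/2$ and $\delta$ small. The
left side of (\ref{stab}) is at least
\[
\int_{-1/k}^{1/k}|e(-x/2)-\varepsilon e(-nx)|^2\,dx .
\]
This is positive for every $n$ and $\varepsilon$, and tends to $4/k$ as
$|n|\to\infty$. Hence it has a positive lower bound depending only on $k$. On the
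other hand, $\PS_k$ is nonreal only where the $x_i\in(-a,a)$ have real sum $\pm1$.
If the sum is $1$, the positive numbers $a-x_i$ have sum $k\delta/2$, and the case
$-1$ is symmetric. Therefore $J_k\leq2(k\delta/2)^{k-1}/(k-1)!$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
As $\PS_k$ is not a.e.\ zero, $\kappa_k\neq0$. If $\PS_k$ is real-valued, then
$J_k=0$, and (\ref{stab}) and (\ref{parseval}) give (\ref{sym}) with
$\varepsilon^k=1$. Conversely, (\ref{sym}) with $\varepsilon^k=1$ gives $\eta_k=0$,
so $\PS_k$ is real-valued by (\ref{etaJ}). If $k$ is odd, then $\varepsilon=1$. In
this case, or if $Z(0)$ is symmetric, (\ref{sym}) implies reversibility, and
reversibility in turn makes $\PS_k$ real-valued.
\end{proof}

\begin{proof}[Proof of Corollary \ref{order}]
A cumulant of order $k$ involves at most $k$ distinct times, so $\PS_k$ is
real-valued. It is not a.e.\ zero, by Lemmas \ref{formula} and \ref{count}(d).
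Apply Theorem \ref{main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{causal}]
A nonzero function in the Hardy space $H^2$ is a.e.\ nonzero on the circle, so
$|E|=1$. Theorem \ref{main} gives (\ref{sym}), and then $c(j)=0$ unless
$0\leq j\leq n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{critical}]
Inequality (\ref{sign}) does not use the size of $E$. Together with (\ref{etaJ}),
it shows that (a) is equivalent to $\eta_k=0$ and $\Delta(u)>0$.

Assume (b). If $x_1,\dots,x_k\in E$ have sum zero, then
$\sum_i\langle mx_i-\theta\rangle$ is an integer in $(-1,1)$, hence zero. Thus
$\eta_k=0$. If $\Delta(u)=0$, then $e(\tau\langle mx-\theta\rangle)=z\chi_p(x)$ on
$E$ for some $z$ and some $p\in\Z$. Comparing slopes gives $p=\tau m$, and
invariance under $x\mapsto x+1/m$ gives $m\mid p$. This contradicts
$\tau\notin\Z$, so (a) holds. If moreover $l>k$ and $\kappa_l\neq0$, then
$|E|>2/l$ and $\PS_l$ is not a.e.\ zero. By Theorem \ref{main} it is not
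real-valued, and $X$ is not reversible.

Now assume (a). First we show that $E$ is a Bohr set. For $k\neq4$, merge as in
(\ref{reduced}), using the last assertion of Lemma \ref{merge}. We obtain
$(f,g,u)$ with defect zero, $|A|\geq|B|>1/2$ and $|A|+|B|+|E|=2$. As
$\Delta(u)>0$, Lemma \ref{three}(b) gives the claim.

For $k=4$, merging two copies gives $(u,u,f)$ with defect zero and with $f$
supported on a set of measure one. The set $\{s:|E(s)|=|E|\}$ is a proper closed
subgroup of $\T$, hence finite. So $0<|E(s)|<1/2$ for all small $s\neq0$. For such
$s$, Lemma \ref{exchange} gives a triple $(f,u',u1_{E(s)})$ with defect zero, where
$u'$ extends $u$ and the supports have measures $1$, $1-|E(s)|$, $|E(s)|$. Since
$\Delta(u')\geq\Delta(u)>0$, Lemma \ref{three}(b) shows that $E(s)$ is a Bohr set.
Letting $s\to0$, we see that $E$ is one too.

Thus $E=\{x:|\langle mx-\theta\rangle|<1/k\}$ up to a null set, and $E=-E$ forces
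$\theta\in\{0,1/2\}$. Its $m$ arcs consist of the points
\[
x=(j+\theta+t)/m,\qquad j\in\Z/m\Z,\quad|t|<1/k ,
\]
where $t=\langle mx-\theta\rangle$.

Next we determine $u$. Merging $k-2$ copies gives $(u,u,h)$ with defect zero,
where the support $C$ of $h$ has measure $\min(1,2(k-2)/k)$. In particular
$|E|+|C|>1$. By (\ref{shift}), for all small $s$ there is $D(s)$ of modulus one with
\[
u(x+s)=D(s)u(x)\qquad\text{for a.e. }x\in E(s).
\]
The function $D(s)=|E(s)|^{-1}\int u(x+s)\overline{u(x)}\,dx$ is continuous near
$0$, and $D(s+s')=D(s)D(s')$ for small $s,s'$. Hence $D(s)=e(\lambda s)$ near $0$
for some $\lambda\in\R$. It follows that $u=z_je(\lambda t/m)$ a.e.\ on the $j$th
arc, with constants $z_j$ of modulus one (compare \cite[Lemma 2.1]{JK}).

Let $\Lambda=(-1,1)\cap(\Z-k\theta)$. This set is $\{0\}$ if $k\theta\in\Z$, and
$\{-1/2,1/2\}$ otherwise. Let $y\in\Lambda$, and let
$j_1+\dots+j_k\equiv-k\theta-y\pmod m$. The points $x_i$ on the arcs $j_i$ with
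$t_1+\dots+t_k=y$ have sum zero, and they form a subset of $\T^{k-1}$ of positive
measure. Since $\eta_k=0$,
\[
z_{j_1}\cdots z_{j_k}\,e(\lambda y/m)=1 .
\]
As $k\geq3$, the indices $j_1,j_2$ are arbitrary here. Replacing them by
$j_1+1,j_2-1$ shows that $z_{j+1}/z_j$ does not depend on $j$. So
$z_j=z_0e(nj/m)$ for some $n\in\Z$, and with $\tau=(\lambda-n)/m$ we get
\[
u(x)=z\,e\bigl(nx+\tau\langle mx-\theta\rangle\bigr)\ \text{ a.e.\ on }E,
\qquad z^ke(\tau y)=1\ \text{ for }y\in\Lambda ,
\]
for a constant $z$ of modulus one. Since $\Delta(u)>0$, we have $\tau\notin\Z$.
This excludes $\Lambda=\{-1/2,1/2\}$, so $k\theta\in\Z$ and $z^k=1$. Finally,
$u(-x)=\overline{u(x)}$ gives $z=\pm1$, and (b) follows.
\end{proof}

\end{document}
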